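# The Length of Alternate Mountain Climbing on Diagonal Bilinear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives upper and lower bounds on the number of rounds of alternate mountain climbing for the diagonal bilinear knapsack problem:

$$
(DBK)\quad
\begin{cases}
\text{maximize} & \phi(x,y)=\sum_{j=1}^n (c_jx_j+d_jy_j+e_jx_jy_j)\\
\text{subject to} & x\in X=\{x\in\{0,1\}^n \mid \sum_j a_jx_j\le a_0\},\\
& y\in Y=\{y\in\{0,1\}^n \mid \sum_j b_jy_j\le b_0\}.
\end{cases}
$$

The weights $a_j,b_j$ are positive integers, and $c_j,d_j,e_j$ may have any signs.

Konno's algorithm for bilinear knapsack problems [6], like its continuous predecessor [5], begins with a procedure AMC which optimizes $x$ and $y$ in turn. He shows that AMC is finite. In another part of [6] he solves DBK exactly by a recursion with $O(na_0b_0)$ states. We ask how the two compare: how long can the local procedure run on the class which the recursion solves globally? Each variable of DBK interacts with only one other, so a long run has to be sustained by the two constraints. The answers are as follows.

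1. If $X$ and $Y$ are replaced by arbitrary matroids, AMC stops within $4n^3+2$ rounds.
2. If all weights are 1, it stops within $46n+3$ rounds, and $n/2$ rounds can be needed.
3. With weights $O(n^4)$ and a suitable starting point, it can need $2^{\Omega(n)}$ rounds, even if all $e_j$ are equal and positive. The recursion solves these instances in polynomial time.

The upper bounds hold for all objective coefficients and all starting points, provided that ties are broken lexicographically. The lower bounds do not depend on tie-breaking.

Exponentially long climbs are known when variables have more interactions; see [3] for parallel updates and [9] for single flips on graphs of degree four. Global optimization with diagonal interactions over two matroids is studied in [7].

The results closest to ours concern congestion games, since AMC on DBK is best-response dynamics in a two-player congestion game with player-specific constants [8]. For $c=d$, a polynomial bound under matroid constraints follows from Ackermann, Röglin and Vöcking [1]. Their proof, extending [4], replaces every cost by its rank. For $c\ne d$, the ranks on the two sides give different interaction coefficients, and the common potential is lost. For monotone player-specific costs, [2] shows that a short improving sequence exists. We know of no earlier polynomial bound on AMC for $c\neq d$ and mixed signs, even with unit weights.

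Section 2 proves an inequality for greedy solutions which makes the rank argument usable again. Section 3 obtains the linear bound by a different method. Section 4 constructs the exponential example.

## 2. A Polynomial Bound under Matroid Constraints

We use AMC in the following form.

**Procedure AMC**

*Step 0.* Take $y^0\in Y$ and put $k=1$.

*Step 1.* Let $x^k$ maximize $\phi(\cdot,y^{k-1})$ over $X$. Then let $y^k$ maximize $\phi(x^k,\cdot)$ over $Y$.

*Step 2.* If $k\ge2$ and $\phi(x^k,y^k)=\phi(x^{k-1},y^{k-1})$, stop. Otherwise increase $k$ by one and repeat Step 1.

One execution of Step 1 is a *round*. The *profit* of item $j$ is $c_j+e_jy_j$ when $x$ is optimized, and $d_j+e_jx_j$ when $y$ is optimized. On either side it has a high and a low value. Their difference $|e_j|$ is the *size* of the item.

In Sections 2 and 3, the lexicographically largest maximizer is always chosen. The same iterates result from adding $\varepsilon^j$ to $c_j$ and $d_j$, for small $\varepsilon>0$. We make this perturbation, so that maximizers are unique, profits are nonzero, and different items never share a profit value on the same side. It then suffices to bound the number of rounds until one of them changes nothing.

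Let $X$ consist of the independent sets of a matroid. Given $p\in R^n$, order the items by decreasing $p_j$, breaking ties by index, and let $\operatorname{opt}(p)$ be the greedy solution. Two standard facts will be used (see [10]).

- **(G1)** Item $j$ belongs to $\operatorname{opt}(p)$ if and only if $p_j>0$ and $j$ is not spanned by the items preceding it.
- **(G2)** Suppose only $p_i$ is changed. Either $\operatorname{opt}(p)$ stays the same, or its $i$-th coordinate moves in the direction of the change and at most one other coordinate moves.

**Lemma 1.** Let $s_j\ge0$, and let $\eta^1,\dots,\eta^K\in\{-1,1\}^n$ be arbitrary. Suppose that, for each $k$, the numbers $p^k_j=\bar c_j+s_j\eta^k_j$ are distinct and nonzero. Put $x^k=\operatorname{opt}(p^k)$ and

$$F_j=\sum_{k=2}^K\eta_j^k\,(x_j^k-x_j^{k-1}).$$

If $U$ is a set of items with $s_j\ge s_i$ for all $j\in U$, $i\notin U$, then

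$$\sum_{j\in U}F_j\ge-|U|. \tag{2.1}$$

*Proof:* Let $U$ be nonempty and put $\sigma=\min_{j\in U}s_j$. We compare $x^k$ with the greedy solution $o^k=\operatorname{opt}(q^k)$ for the damped profits

$$q^k_j=\begin{cases}p_j^k-\sigma\eta_j^k,& j\in U,\\ \bar c_j,& j\notin U.\end{cases}$$

Note that $|q_i^k-p_i^k|\le\sigma$ for every $i$.

Let $j\in U$. If $\eta_j^k=1$, the profit of $j$ is lowered by the full amount $\sigma$. Every item preceding $j$ under $p^k$ therefore precedes it under $q^k$, and (G1) gives $o_j^k\le x_j^k$.If $\eta_j^k=-1$, its profit is raised by $\sigma$. Every item preceding $j$ under $q^k$ then precedes it under $p^k$, and $o_j^k\ge x_j^k$.

Thus $\delta^k=x^k-o^k$ satisfies $\eta^k_j\delta^k_j=|\delta^k_j|$ on $U$, whence

$$\sum_{j\in U}\eta_j^k(\delta_j^k-\delta_j^{k-1})\ \ge\ \sum_{j\in U}|\delta_j^k|-\sum_{j\in U}|\delta_j^{k-1}|. \tag{2.2}$$

Next, pass from $q^{k-1}$ to $q^k$ one coordinate at a time. Only coordinates $i\in U$ change, each in the direction $\eta_i^k$. By (G2), each such change either leaves the greedy solution $o$ alone, or adds $1$ to $\sum_{j\in U}\eta_j^ko_j$ through coordinate $i$ and subtracts at most $1$ through another coordinate. Hence

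$$\sum_{j\in U}\eta_j^k(o_j^k-o_j^{k-1})\ge0. \tag{2.3}$$

Adding (2.2) and (2.3) and summing over $k$ gives (2.1). ∥

**Theorem 2.** Let $X$ and $Y$ consist of the independent sets of two matroids on $n$ items. With lexicographic tie-breaking, AMC stops within $4n^3+2$ rounds from any starting point.

*Proof:* Consider the first $K$ rounds. Let $s_j=|e_j|/2$, and define

$$\eta^k_j=\operatorname{sgn}(e_j)(2y_j^{k-1}-1),\qquad \xi_j^k=\operatorname{sgn}(e_j)(2x_j^k-1),$$

where $\operatorname{sgn}(0)=1$. The profits in round $k$ are $\bar c_j+s_j\eta_j^k$ and $\bar d_j+s_j\xi_j^k$, with $\bar c_j=c_j+e_j/2$ and $\bar d_j=d_j+e_j/2$. So Lemma 1 applies both to the $F_j$ and to

$$G_j=\sum_{k=2}^K\xi_j^k(y_j^k-y_j^{k-1}).$$

The sum $F_j+G_j$ telescopes. Up to sign, it is the change of $2x_jy_j-x_j-y_j$ between rounds $1$ and $K$. Hence $|F_j+G_j|\le1$.

Number the items by nonincreasing size. Applying Lemma 1 to each matroid gives

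$$-m\le F_1+\dots+F_m\le 2m\qquad(m=1,\dots,n),$$

and therefore $F_j\le 3j-1$.

Now replace the distinct numbers among $0$ and $\bar c_j\pm s_j$ by consecutive integers, keeping their order and keeping $0$ fixed. The profits on the $x$-side become integers $\tilde p^k_j=\tilde c_j+\tilde s_j\eta_j^k$, where $|\tilde c_j|\le2n$ and $0\le\tilde s_j\le n$.

By (G1), $x^k$ is still greedy for $\tilde p^k$, and so it is the unique maximizer. Hence $\tilde p^k\cdot(x^k-x^{k-1})\ge1$ whenever $x^k\ne x^{k-1}$. The number of such rounds $k\geq 2$ is at most

$$\tilde c\cdot(x^K-x^1)+\sum_j\tilde s_jF_j\ \le\ 2n^2+n\sum_{j=1}^n(3j-1)\ \le\ 4n^3 .$$

If $x^k=x^{k-1}$, then also $y^k=y^{k-1}$, and the procedure stops. ∥

## 3. A Linear Bound for Unit Weights

In this section $a_j=b_j=1$ for all $j$, and $a_0,b_0$ are integers. We divide round $k$ into two *moves*: move $2k-1$ computes $x^k$, and move $2k$ computes $y^k$.

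Suppose item $j$ enters or leaves the knapsack at move $t\ge3$. Call it a *follower* if its profit has changed in the same direction since move $t-2$, that is, upward for entering and downward for leaving. Otherwise call it a *leader*. Let $\ell_t$ be the number of leaders.

**Lemma 3.** All leaders of move $t\geq3$ change in the same direction, and at least $\ell_t$ followers change in the opposite direction. For $t\ge4$, every follower of move $t$ is a leader of move $t-1$. In particular, $\ell_t$ is nonincreasing.

*Proof:* If a leader $i$ leaves and a leader $j$ enters, then $i$ had the larger profit at move $t-2$. The profit of $i$ has not fallen and that of $j$ has not risen, which is a contradiction.

If the leaders leave, their profits are still positive, so the new knapsack is full. At least $\ell_t$ items have therefore entered, and they are followers. If the leaders enter, their old profits were positive, so the old knapsack was full, and at least $\ell_t$ followers have left.

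The other variable of a follower of move $t$ changed at move $t-1$. If that change had also been made as a follower, the first variable would have changed in the same direction at moves $t-2$ and $t$. This is impossible for a 0-1 variable. ∥

While $\ell_t$ stays nearly constant, most leaders become followers at the next move. We describe such a period by the following model.

**Definition.** A *queue process* has at most $n$ items and four queues. The queues $X^+,X^-$ are *opposite* and form one *side*; the queues $Y^+,Y^-$ are opposite and form the other side.

Each item has a *key* in each queue, and the keys of different items in one queue are distinct. On either side, the two keys of an item add up to its size. Each item has two *positions*. One consists of a queue from each side, and the other consists of the two opposite queues.

A state gives every item a position. There are states $z(0),\dots,z(T)$ and moves $t=1,\dots,T$. Move $t$ has a queue $Q_t$ and a *level* $\lambda_t$, and the sides of the $Q_t$ alternate. The following rules hold.

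- **(Q1)** The *leaders* of move $t$ are the members of $Q_t$ in $z(t-1)$ whose key there is at most $\lambda_t$. They switch positions to give $z(t)$. Every move has at least $m$ leaders, where $m>0$.
- **(Q2)** For $t<T$, the leaders of move $t$ belong to $Q_{t+1}$ in $z(t)$, and they do not lead at move $t+1$.

These rules imply a third.

- **(Q3)** The leaders of move $t+1$ already belong to $Q_{t+1}$ in $z(t-1)$.

We write $\kappa_Q(j)$ for the key of $j$ in $Q$, and $\bar Q$ for the queue opposite to $Q$. A side $\{Q,\bar Q\}$ is *closed* in a state if, for all members $i$ of $Q$ and $j$ of $\bar Q$, some item $h$ satisfies

$$\kappa_Q(h)\le\kappa_Q(i),\qquad \kappa_{\bar Q}(h)\le\kappa_{\bar Q}(j). \tag{3.1}$$

Otherwise the side is *open*.

**Lemma 4.** If a side is open in $z(t)$, where $t<T$, then no item leads twice on that side during moves $1,\dots,t$.

*Proof:* Take $i,j$ for which (3.1) has no solution. Call an item *$Q$-small* if its key in $Q$ is at most $\kappa_Q(i)$, and *$\bar Q$-small* if its key in $\bar Q$ is at most $\kappa_{\bar Q}(j)$. No item is both.

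We claim that in every state up to $z(t)$, $Q$ contains a $Q$-small item and $\bar Q$ contains a $\bar Q$-small item. Assume this for $z(v)$, and consider $z(v-1)$. By symmetry there are two cases.

Suppose $Q_v=Q$. A $Q$-small item stayed in $Q$, so all leaders of move $v$ are $Q$-small. None is $\bar Q$-small, so the $\bar Q$-small member of $\bar Q$ was already there.

Suppose $Q_{v+1}=Q$. Move $v$ transfers items from $\bar Q$ to $Q$, so the $\bar Q$-small member of $\bar Q$ was already there. If the $Q$-small member of $Q$ has just arrived, then by (Q2) the leaders of move $v+1$ have still smaller keys. By (Q3), they were in $Q$ in $z(v-1)$. This proves the claim.

We have also seen that all leaders from $Q$ are $Q$-small, and all leaders from $\bar Q$ are $\bar Q$-small. So no item leads from both queues.

Let $v<v'\le t$ be successive moves with queue $Q$. An item entering $Q$ between them either leads from $\bar Q$ or leads at move $v'-1$. In neither case does it lead at $v'$. The leaders of $v'$ thus belong to $Q$ in $z(v)$, and their keys exceed $\lambda_v$. Hence the levels increase, and no item leads twice from $Q$. The same holds for $\bar Q$. ∥

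Let $\tau$ be the last index below $T$ at which some side is open in $z(\tau)$, and put $\tau=0$ if there is none. Lemma 4 gives

$$\tau\le 2n/m+1. \tag{3.2}$$

In Lemmas 5 and 6 we consider only the moves $\tau+2,\dots,T-1$. Both sides are closed before each of them.

A *run* is a maximal sequence $t,t+2,t+4,\dots$ of these moves with the same queue. The predecessor and successor of a run are the neighboring runs on its side. Move $t$ is a *turn* if one run ends at $t$ and its successor begins at $t+2$. By (Q3), levels increase within a run. Thus no item leads twice in a run, and a run has at most $n/m$ moves.

An item is *minimal* on a side if no other item has smaller keys in both queues of that side. Let $\rho$ be a run with queue $Q$ and last level $\lambda$. Among the items with $\kappa_Q\le\lambda$, let $u(\rho)$ be the one with smallest $\kappa_{\bar Q}$. This item is minimal on the side of $\rho$. Write $s(\rho)$ for its size.

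**Lemma 5.**

(a) An item that is minimal on one side never leads on the other side.

(b) If $\rho$ has queue $Q$ and ends at a turn $t$, then $\kappa_{\bar Q}(u(\rho))\le\lambda_{t+2}$. Every item with $\kappa_Q\le\lambda_t$ and $\kappa_{\bar Q}\le\lambda_{t+2}$, in particular $u(\rho)$, leads at move $t+2$.

(c) If $\rho$ has a predecessor, then $u(\rho)$ leads at some move of $\rho$.

(d) Suppose $j$ leads at move $t$ and is minimal on that side. If $t+1$ belongs to the run $\rho$, then $s(\rho)$ is less than the size of $j$.

*Proof:* (a) Let $j$ lead at $t$, and let $i$ lead at $t+1$ from $Q=Q_{t+1}$. In $z(t-1)$ we have $i\in Q$ and $j\in\bar Q$. Also $\kappa_Q(i)<\kappa_Q(j)$ by (Q2). So (3.1) shows that $j$ is not minimal on the side of $Q$.

(b) Let $j$ lead at $t+2$. By (Q3), it lies in $\bar Q$ in $z(t)$. If it led at $t$, then $\kappa_Q(j)\le\lambda_t$. Otherwise apply (3.1) in $z(t-1)$ to $j$ and a leader of move $t$. In either case some item has $\kappa_Q\le\lambda_t$ and $\kappa_{\bar Q}\le\kappa_{\bar Q}(j)\le\lambda_{t+2}$. This proves the first assertion.

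An item with $\kappa_Q\le\lambda_t$ lies in $\bar Q$ in $z(t)$. It stays there at move $t+1$, whose leaders enter $\bar Q$. The second assertion now follows from (Q1).

(c) Let $Q$ be the queue of $\rho$ and $\rho^-$ its predecessor. By (b), $u(\rho^-)$ leads at the first move of $\rho$. It is therefore a candidate in the definition of $u(\rho)$, so

$$\kappa_{\bar Q}(u(\rho))\le\kappa_{\bar Q}(u(\rho^-)).$$

The right side is at most the last level of $\rho^-$. Hence $u(\rho)$ lies in $Q$ after $\rho^-$ and in $\bar Q$ after $\rho$. By (a), it has switched at a move of $\rho$.

(d) Let $\rho$ have queue $Q$ and last move $v$. Apply (3.1) in $z(t-1)$ to $j$ and a leader of move $t+1$. This gives $\kappa_{\bar Q}(u(\rho))\le\kappa_{\bar Q}(j)$.

Moreover, $j$ stays in $Q$ from $z(t)$ to $z(v)$. It cannot lead at a move of $\rho$, by (a). If it left $Q$ at a move $v'<v$ on its own side, (Q2) would give $Q_{v'+1}=\bar Q$, although $v'+1\in\rho$. Hence

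$$\kappa_Q(j)>\lambda_v\ge\kappa_Q(u(\rho)).$$

Adding the two key inequalities gives (d). ∥

**Lemma 6.** The moves $t$, $t+1$, $t+2$ cannot all be turns.

*Proof:* For a turn $v$, put $w_v=\lambda_v+\lambda_{v+2}$. Let $N_v$ consist of the items whose keys in $Q_v$ and $Q_{v+2}$ are at most $\lambda_v$ and $\lambda_{v+2}$, respectively. By Lemma 5(b), $N_v$ is nonempty and its members lead at $v+2$. Their sizes are at most $w_v$.

A leader of move $v+1$ lies in $Q_v$ in $z(v)$ and in $Q_{v+2}$ in $z(v+1)$, and it leads at neither $v$ nor $v+2$. Its size therefore exceeds $w_v$.

Suppose all three moves are turns. Then every member of $N_t$ has size in $(w_{t+1},w_t]$, and every member of $N_{t+1}$ has size in $(w_{t+2},w_{t+1}]$. Hence $w_{t+2}<w_{t+1}<w_t$.

It follows that $\lambda_{t+4}<\lambda_t$, and so $N_{t+2}\subseteq N_t$. A member of $N_{t+2}$ would then have size both at most $w_{t+2}$ and greater than $w_{t+1}$, a contradiction. ∥

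**Theorem 7.** Every queue process satisfies $T\le 8n/m+5$.

*Proof:* We show that the third run on either side cannot end at a turn $t$ with $t+4\le T-1$.

For a run $\rho$ with a predecessor, let $f(\rho)$ be the run containing the move just after $u(\rho)$ leads in $\rho$. For a run ending at a turn $t$, let $g(\rho)$ be the run containing $t+3$. These are used only when the indicated moves are at most $T-1$. Lemma 5 gives

$$s(f(\rho))<s(\rho),\qquad s(g(\rho))<s(\rho). \tag{3.3}$$

The item $u(\rho)$ switches in opposite directions in $\rho$ and at $t+2$. By (Q2), $f(\rho)$ and $g(\rho)$ have opposite queues, and so $f(\rho)$ comes strictly before $g(\rho)$.

*Claim.* Let $\rho$ end at a turn $t$ with $t+3\le T-1$, and suppose that $\rho$ and $\rho_1=f(\rho)$ have predecessors. Then $\rho_1$ ends at a turn $t+1$, and $f(\rho_1)$ is the successor of $\rho$.

Since $\rho_1$ comes before $g(\rho)$, it ends by $t+1$. Put $\rho_2=f(\rho_1)$. This run is on the side of $\rho$, and $\rho_2\neq\rho$ by (3.3).

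Suppose $\rho_2$ comes before $\rho$ and ends at $t'$. Then $\rho_1$ contains a move at most $t'-1$ and a move at least $t'+3$. It follows that $g(\rho_2)=\rho_1=f(\rho)$, and (3.3) gives $s(\rho_1)<s(\rho_2)<s(\rho_1)$, which is absurd.

So $\rho_2$ comes after $\rho$. This forces $\rho_1$ to contain $t+1$ and $\rho_2$ to contain $t+2$, proving the claim.

Now let $\rho$ be a third run, ending at a turn $t$ with $t+4\le T-1$, and let $\rho^-$ be the second run. The run $g(\rho^-)$ comes after $f(\rho^-)$, so it has a predecessor. The run $f(\rho)$ is $g(\rho^-)$ or a later run, so it has a predecessor too. The claim therefore applies to $\rho$, and then to $f(\rho)$. Thus $t$, $t+1$, $t+2$ are turns, contrary to Lemma 6.

Consequently the moves $\tau+2,\dots,T-3$ lie in at most six runs, and $T\le\tau+4+6n/m$. The theorem follows from (3.2). ∥

**Theorem 8.** If all weights in DBK are 1, then AMC with lexicographic tie-breaking stops within $46n+3$ rounds from any starting point.

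*Proof:* Divide the moves $t\ge3$ with $\ell_t>0$ into consecutive *epochs*. An epoch starting at $t_0$, with $L=\ell_{t_0}$, lasts as long as $\ell_t\ge3L/4$. Let $t_1$ be its last move. We show that it has at most $23n/L$ moves; we may assume $t_1\ge t_0+2$.

Call an item *bad* if it leads at some move $t\in[t_0,t_1-1]$ but is not, at move $t+1$, a follower changing in the direction opposite to the leaders of $t+1$. By Lemma 3, the number of bad items is at most

$$\sum_{t=t_0}^{t_1-1}(\ell_t-\ell_{t+1})\le L/4.$$

Keep only the items which lead at some move in $[t_0,t_1-1]$ and are not bad. Each of these moves has at least $L/2$ kept leaders.

A change as leader, together with the ensuing change as follower, switches $(x_j,y_j)$ between $(0,0)$ and $(1,1)$ if $e_j>0$, and between $(1,0)$ and $(0,1)$ if $e_j<0$. These two values are the positions of a kept item. In either position, a variable equals 1 exactly when its profit is high.

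Let $X^+$ hold the items with $x_j=1$, with the high profit as key. Let $X^-$ hold those with $x_j=0$, with minus the low profit as key. Define $Y^+$ and $Y^-$ in the same way. Opposite keys add up to $|e_j|$.

For $t_0\le t\le t_1-1$, let $z(t)$ record the kept items after move $t$, counting the next change of each leader of $t$ as already made. The variables computed at move $t$ agree with $z(t)$. By Lemma 3, for $t>t_0$ the state $z(t)$ arises from $z(t-1)$ by switching the kept leaders of $t$.

Let $Q_t$ be the queue which these leaders leave on the side being optimized, and let $\lambda_t$ be their largest key in it. The profits at move $t$ are those given by $z(t-1)$, and the knapsack is filled in order of profit. Hence every member of $Q_t$ with key at most $\lambda_t$ must switch. This is (Q1), with $m=L/2$. Rule (Q2) holds because the kept items are not bad.

Thus the moves $t_0+1,\dots,t_1-1$ form a queue process. By Theorem 7, the epoch has at most $16n/L+7\le23n/L$ moves.

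From one epoch to the next, $L$ is multiplied by less than $3/4$, and always $L\ge1$. The sum of $1/L$ over all epochs is therefore at most 4, and at most $92n$ moves have leaders. By Lemma 3, nothing changes at the move following one without leaders. So nothing changes from move $92n+4$ on, and AMC stops by round $46n+3$. ∥

Appendix A-2 shows that the order of this bound is best possible.

## 4. An Exponential Example with Polynomially Bounded Weights

We now make AMC run through a binary counter. In this section 0-1 vectors are identified with sets of items.

Let $r\ge2$. There are $r$ *cells*, each with four items numbered $1,2,3,4$. There are also *flags* $\alpha_i,\alpha_i',\beta_i,\beta_i',\gamma_i,\gamma_i'$ for $i=1,\dots,r$, and one more flag $\alpha_{r+1}$. Thus $n=10r+1$. A cell is *at rest* if its content is $\{1,2\}$, representing bit 0, or $\{3,4\}$, representing bit 1.

Put $o_i=2^{i+2}-8$ and $W_i=2^{i+2}-4$. For each $i$ we define seven *patterns*.

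| Pattern | Side | Cell $i$ | Flags | Marker | Offset |
|---|---|---|---|---|---|
| $R_i$ | $x$ | at rest | $\alpha_i,\alpha_i'$ | $\alpha_i$ | $o_i$ |
| $S_i^1$ | $y$ | $\{2\}$ | $\alpha_i',\beta_i$ | $\beta_i$ | $o_i+1$ |
| $S_i^2$ | $x$ | $\{2,3\}$ | $\beta_i,\beta_i'$ | $\beta_i$ | $o_i+2$ |
| $S_i^3$ | $y$ | $\{3\}$ | $\beta_i',\alpha_1$ | $\beta_i'$ | $o_i+3$ |
| $C_i^1$ | $y$ | $\{4\}$ | $\alpha_i',\gamma_i$ | $\gamma_i$ | $o_i+W_i+1$ |
| $C_i^2$ | $x$ | $\{4,1\}$ | $\gamma_i,\gamma_i'$ | $\gamma_i$ | $o_i+W_i+2$ |
| $C_i^3$ | $y$ | $\{1\}$ | $\gamma_i',\alpha_{i+1}$ | $\gamma_i'$ | $o_i+W_i+3$ |

A *configuration* consists of the two flags of a pattern, the indicated content of cell $i$, and arbitrary resting contents of the other cells. An $x$-configuration has $2r+2$ items, and a $y$-configuration has $2r+1$. The marker of a pattern occurs in no other pattern of the same side.

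The *successor* of a configuration leaves the other cells unchanged and is given by

$$R_i\ (\text{bit }i=0)\to S_i^1\to S_i^2\to S_i^3\to R_1\ (\text{bit }i=1),$$
$$R_i\ (\text{bit }i=1)\to C_i^1\to C_i^2\to C_i^3\to R_{i+1}\ (\text{bit }i=0).$$

Only configurations with pattern $C_r^3$ have no successor.

The *clock* $\theta$ of a configuration is the offset of its pattern plus the sum of $W_l$ over the resting cells $l$ with bit 1.

**Lemma 9.** The clock increases by 1 on passing to a successor, and on the configurations of either side it agrees with a linear function. An $x$-configuration and a $y$-configuration share at most $2r$ items, with equality exactly when one is the successor of the other.

*Proof:* The first assertion follows from the table and the identities $o_1=0$, $W_i=o_i+4$ and $o_{i+1}=o_i+W_i+4$. For linearity, give item 3 of cell $l$ the coefficient $W_l$. The remaining part of the clock depends only on the pattern, and is placed on its marker.

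The two configurations share at most one flag and at most $2r-1$ cell items. Equality holds when they share a flag and all cell items of the $y$-configuration are in the $x$-configuration. Each flag of a $y$-pattern lies in at most one $x$-pattern. Checking the four kinds of $y$-pattern gives exactly the transitions displayed above. ∥

The next lemma says that, close to a configuration of the other side, one equation with small coefficients recognizes the configurations. It is proved in Appendix A-1.

**Lemma 10.** There are positive integers $a_j,b_j=O(n^4)$ and $a_0,b_0=O(n^5)$ with the following properties.

(a) Every $x$-configuration satisfies $a\cdot x=a_0$. If $a\cdot z=a_0$ and $z$ shares at least $2r$ items with a $y$-configuration, then $z$ is an $x$-configuration.

(b) The same holds with the sides exchanged and with $b,b_0$ in place of $a,a_0$.

**Theorem 11.** For every $r\geq2$ there is an instance of DBK with $n=10r+1$ items, and a starting point, for which AMC takes at least $2^{r+1}$ rounds under any tie-breaking rule. The weights are $O(n^4)$, the objective coefficients are positive integers with $O(n)$ bits, and all $e_j$ are equal.

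*Proof:* Take the weights of Lemma 10. Let $c'\cdot x$ and $d'\cdot y$ be the linear expressions for the clock on the two sides. Put

$$E=1+\|c'\|_1+\|d'\|_1,\qquad M=(n+2)E,$$

and define

$$\phi(x,y)=M(a\cdot x+b\cdot y)+E\sum_jx_jy_j+c'\cdot x+d'\cdot y .$$

When $y$ is fixed, a maximizer first makes $a\cdot x$ as large as possible, then the overlap $|x\cap y|$, and then $c'\cdot x$.

Let $y$ be a configuration which has a successor. The successor fills the knapsack and has overlap $2r$. By Lemma 10, every maximizer is therefore an $x$-configuration. By Lemma 9, it is either the successor, with clock $\theta(y)+1$, or a predecessor, with clock $\theta(y)-1$. So the successor is the unique maximizer. The same argument applies when $x$ is fixed.

Start with pattern $S_1^1$ and all other bits 0, so that $\theta=1$. Each move passes to the successor and increases $\phi$, until pattern $C_r^3$ is reached. Up to that point $\theta(y^k)=2k+1$. At that point

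$$\theta\ge o_r+W_r+3=2^{r+3}-9.$$

Hence $k\ge2^{r+2}-5\ge2^{r+1}$. ∥

We close with the scope of these results. The semi-global procedure and the cutting plane algorithm of [6] both begin by calling AMC from an arbitrary point, so Theorem 11 applies to them as well. Theorems 2 and 8 concern calls made before any cut is added, since cuts destroy the matroid structure.

Theorem 11 uses a chosen starting point and says nothing about random ones. We do not know the true order of growth for general matroids, or whether the number of rounds is polynomial when the weights are bounded by a constant.

## Appendix

### A-1. Proof of Lemma 10

We construct $a$ first. Let $z^\circ$ contain no flags and have bit 0 in every cell. Let $D_i$ be the incidence vector of $\{3,4\}$ minus that of $\{1,2\}$ in cell $i$.

For an $x$-pattern $P$, let $z^\circ+v_P$ be its configuration with bit 0 in all resting cells. Write $z_P$ for the coordinate of a vector $z$ at the marker of $P$.

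Let $\Lambda$ be the linear map which keeps the flag coordinates and replaces the coordinates $(z_1,z_2,z_3,z_4)$ of each cell by

$$(z_1-z_2,\ z_3-z_4,\ z_1+z_3).$$

Its kernel is spanned by the $D_i$. Define

$$Hz=\Lambda\Big(z-\sum_Pz_Pv_P\Big),$$

where the sum runs over the $x$-patterns. The columns of $H$ are integral, and their $\ell_1$-norms are at most an absolute constant $\omega$. Also $HD_i=0$, and every $x$-configuration satisfies $Hx=Hz^\circ$.

Conversely, let $z$ be a 0-1 vector with $Hz=Hz^\circ$ and $|z|=2r+2$. Then

$$z=z^\circ+\sum_Pz_Pv_P+\sum_it_iD_i$$

for some real numbers $t_i$. The coordinates of $v_P$ sum to 2, and those of $D_i$ sum to 0. So exactly one $z_P$ equals 1.

In a resting cell of this pattern, $t_i$ must be 0 or 1. Every non-resting content misses an item of $\{1,2\}$ and an item of $\{3,4\}$, which forces $t_i=0$ in such a cell. Thus $z$ is an $x$-configuration.

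Now consider the vectors $Hz-Hz^\circ$, where $z$ differs in at most three items from some $y$-configuration $y$. Since $Hy$ depends only on the pattern of $y$, there are $O(n^4)$ such vectors. Choose an integer $B=O(n^4)$ greater than their number.

A random vector $\mu$ with independent entries uniform on $\{1,\dots,B\}$ is orthogonal to a given nonzero vector with probability at most $1/B$. We can therefore fix $\mu$ orthogonal to none of the nonzero vectors just described. Put $A=100\,\omega B$ and

$$a=A\mathbf 1+H^{\mathsf T}\mu,\qquad a_0=A(2r+2)+\mu\cdot Hz^\circ .$$

All weights lie in $[0.99A,\,1.01A]$, and every $x$-configuration has weight $a_0$.

Suppose $a\cdot z=a_0$ and $|z\cap y|\ge2r$ for a $y$-configuration $y$. A predecessor of $y$ is obtained by removing one item and adding two, so

$$a\cdot z-a\cdot y\in[0.97A,\,1.03A].$$

As $|y\setminus z|\le1$, this forces $|z\setminus y|=|y\setminus z|+1$. Hence $|z|=2r+2$, and $z$ differs from $y$ in at most three items. The equation $a\cdot z=a_0$ now reads $\mu\cdot(Hz-Hz^\circ)=0$. By the choice of $\mu$, we have $Hz=Hz^\circ$, which proves (a).

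For (b), repeat the construction with the $y$-patterns. The coordinates of each $v_P$ now sum to 1, and the required cardinality is $2r+1$.

The successor of an $x$-configuration $x$ is obtained by removing two items and adding one. So $b\cdot z=b_0$ and $|x\setminus z|\le2$ force $|x\setminus z|=|z\setminus x|+1$. Again $z$ has the required cardinality and differs from $x$ in at most three items, and the argument ends as before. ∥

### A-2. A Linear Number of Rounds with Unit Weights

Let $n=2N\ge4$, with items $u_1,\dots,u_N,v_1,\dots,v_N$. Put $a_0=N-1$, $b_0=N$, and $e_j=E=2N+1$ for every item. The linear coefficients are

$$c_{u_i}=i-E,\qquad d_{u_i}=0,\qquad c_{v_i}=N+i-E,\qquad d_{v_i}=N+1-i .$$

Start from $y^0=\{u_1,\dots,u_N\}$. For $k\le N$, suppose

$$y^{k-1}=\{u_k,\dots,u_N,v_1,\dots,v_{k-1}\}.$$

Exactly these items have positive profit on the $x$-side, and $u_k$ has the smallest. Thus $x^k=y^{k-1}\setminus\{u_k\}$.

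On the $y$-side, the items of $x^k$ have profit at least $E$, and the best remaining item is $v_k$. Thus $y^k=x^k\cup\{v_k\}$.

All these maximizers are unique, so $\phi$ increases in every round and AMC takes at least $N=n/2$ rounds.

---

**Key words:** bilinear knapsack problem, alternating maximization, matroid, best-response dynamics, worst-case analysis

**Abstract.** This paper studies the number of rounds of alternate mountain climbing on 0-1 bilinear problems with $n$ variables on each side and a diagonal interaction matrix. With lexicographic tie-breaking, arbitrary objective coefficients and any starting point, the number of rounds is $O(n^3)$ under two matroid constraints. Under two cardinality constraints it is $O(n)$, which is tight. Under two knapsack constraints with weights $O(n^4)$, it can be $2^{\Omega(n)}$ from a suitable starting point, even when the interaction matrix is a positive multiple of the identity. Dynamic programming solves these last instances in polynomial time.
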